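# A parity proof of the polynomial bound on the Chvátal rank in the 0/1 cube

Claude

*Autonomous unpublished manuscript*

## Abstract

Bockmayr, Eisenbrand, Hartmann and Schulz proved that every polytope $P\subseteq[0,1]^n$ has Chvátal rank at most $(\lfloor \frac n2\log_2 n\rfloor+1)n^2$. We give a short, self-contained proof, which yields the bound $(\lceil \frac n2\log_2 n\rceil+1)n$. To derive an inequality, we make its coefficients even by adding terms $x_i$ or $1-x_i$ in all possible ways, divide by two, and apply induction. Averaging and rounding then remove the added terms. The proof uses no closures of faces and no integrality gap estimates, and $P$ need not be rational.

## 1. Introduction

Let $P\subseteq\mathbb R^n$ be a polytope and let $P_I=\operatorname{conv}(P\cap\mathbb Z^n)$ be its integer hull. If $c\in\mathbb Z^n$ and $c^Tx\le\delta$ is valid for a set $Q$, then $c^Tx\le\lfloor\delta\rfloor$ is a *cutting plane* for $Q$. Imposing all cutting planes at once gives the *elementary closure* $Q'$. Write $P^{(0)}=P$ and $P^{(t+1)}=(P^{(t)})'$. The least $t$ with $P^{(t)}=P_I$, which exists by a theorem of Chvátal [4], is the *Chvátal rank* of $P$.

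The first polynomial bound for polytopes in $[0,1]^n$ was $(\lfloor \frac n2\log_2 n\rfloor+1)n^2$, due to Bockmayr et al. [2, Theorem 11]. Eisenbrand and Schulz [8] improved it to $n^2(1+\log_2 n)$; see [7, Lemmas 9 and 10] for a recent version of their argument. Rothvoß and Sanità [11] constructed polytopes of rank $\Omega(n^2)$. Del Pia [6] recently obtained a matching $O(n^2)$ bound by refining the choice of scales in the method of [8].

The proofs in [2] and [8] approximate a normal vector by a rounded half of itself, estimate the resulting integrality gap, and close this gap one unit at a time. Each unit requires the removal of a face without integral points. For this they use a rank bound for polytopes with empty integer hull, together with the identity $F'=P'\cap F$ for faces $F$ of a rational polyhedron. In this paper we dispense with the gap estimate, the unit steps, the face identity and the reduction to rational polytopes. We obtain the bound $(\lceil \frac n2\log_2 n\rceil+1)n$ for every polytope in $[0,1]^n$. It implies the theorem of [2] for all $n\ge1$ and is asymptotically half the bound of [8]. It does not reach the order of [6].

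The ingredients have earlier sources. Halving, combined with Hadamard's inequality, is the plan of [2]. The averaging step (Lemma 1) is classical. It is the cutting-plane form of resolution [5], and it occurs in the finiteness proof for 0/1 programs in [10, Section II.1.2], where one pass over the variables lowers a right-hand side by one. Correcting parities with variable bounds is familiar from $\{0,\frac12\}$-cuts [3,9]. We measure an inequality by its largest violation on the cube, as do Benchetrit et al. [1], whose induction reduces this quantity by one at each step. Our contribution is the observation that, if the averaging step is applied to the variables with odd coefficients, one pass *halves* the violation.

Section 2 contains the averaging step. In Section 3 we apply it to the variables with coefficient zero, which handles inequalities whose violation is at most one. In Section 4 we apply it to the variables with odd coefficients and deduce the theorem.

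## 2. Preliminaries

Throughout, $n\ge1$, $P\subseteq[0,1]^n$ is an arbitrary polytope, and $S=P\cap\{0,1\}^n$. By definition, every $P^{(t)}$ is closed and convex, and $P_I\subseteq P^{(t)}\subseteq[0,1]^n$.

We write inequalities as $f\ge0$, where $f(x)=c^Tx+c_0$ is an *integral affine function*, that is, $c\in\mathbb Z^n$ and $c_0\in\mathbb Z$. By the *coefficients* of $f$ we mean $c_1,\dots,c_n$. For such a function,

$$f>-1\text{ on }P^{(t)}\quad\Longrightarrow\quad f\ge0\text{ on }P^{(t+1)}. \tag{1}$$

Indeed, by compactness, $-c^Tx\le c_0+\varepsilon$ is valid for $P^{(t)}$ for some $\varepsilon\in[0,1)$, and we round down. In particular, if $f\ge0$ holds on one closure, it holds on all later ones.

For $J\subseteq\{1,\dots,n\}$, a *$J$-weakening* of $f$ is any of the functions

$$g=f+\sum_{j\in J}\ell_j,\qquad \ell_j\in\{x_j,\;1-x_j\}.$$

Each of them is integral affine and satisfies $g\ge f$ on $[0,1]^n$.

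**Lemma 1.** *Let $f$ be integral affine. If all $J$-weakenings of $f$ are nonnegative on $P^{(t)}$, then $f\ge0$ on $P^{(t+|J|)}$.*

**Proof.** We use induction on $|J|$, the case $J=\emptyset$ being trivial. Pick $j\in J$. The induction hypothesis for $J\setminus\{j\}$ applies to both $f+x_j$ and $f+1-x_j$, so both are nonnegative on $P^{(t+|J|-1)}$. The same then holds for their average $f+\frac12$, and (1) gives the claim. ∎

## 3. Inequalities with violation at most one

The next lemma starts our induction. Its content is known, see [2, Lemma 3] and [1, Lemma 10], where the proofs use closures of faces.

**Lemma 2.** *Let $f$ be integral affine with $f\ge0$ on $S$ and $f\ge-1$ on $\{0,1\}^n$. Then $f\ge0$ on $P^{(n)}$.*

**Proof.** Suppose first that $f$ is not constant, so that $J=\{j\mid c_j=0\}$ has at most $n-1$ elements. Let $g$ be a $J$-weakening of $f$. No coefficient of $g$ is zero, so $g$ has a unique minimizer $v$ on $[0,1]^n$, and $v$ is a vertex. Since $g(v)\ge f(v)\ge-1$, we have $g>-1$ at every other point of the cube. If $v$ itself lies in $P$, then $v\in S$ and $g(v)\ge0$. Hence $g>-1$ on $P$, and $g\ge0$ on $P^{(1)}$ by (1). Lemma 1 gives $f\ge0$ on $P^{(1+|J|)}$, and so on $P^{(n)}$.

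If $f$ is constant, the only nontrivial case is $f=-1$, which forces $S=\emptyset$. Then the first part applies to $x_1-1$ and to $-x_1$, whose sum is $f$. ∎

Taking $f=-1$ recovers [2, Corollary 4].

**Corollary 3.** *If $P_I=\emptyset$, then $P^{(n)}=\emptyset$.*

## 4. A polynomial bound by halving

We now show that doubling the permitted violation costs at most $n$ further iterations.

**Lemma 4.** *Let $k\ge0$ be an integer, and let $f$ be integral affine with $f\ge0$ on $S$ and $f\ge-2^k$ on $\{0,1\}^n$. Then $f\ge0$ on $P^{((k+1)n)}$.*

**Proof.** We use induction on $k$. The case $k=0$ is Lemma 2. Let $k\ge1$, let $J=\{j\mid c_j\text{ is odd}\}$, and let $g$ be a $J$-weakening of $f$. All coefficients of $g$ are even, so

$$g=2h+r$$

with $h$ integral affine and $r\in\{0,1\}$. For every $v\in\{0,1\}^n$,

$$h(v)=\lfloor g(v)/2\rfloor\ge\lfloor f(v)/2\rfloor .$$

Thus $h\ge0$ on $S$ and $h\ge-2^{k-1}$ on $\{0,1\}^n$. By induction $h\ge0$ on $P^{(kn)}$, and therefore $g\ge0$ on $P^{(kn)}$. Since $|J|\le n$, Lemma 1 completes the proof. ∎

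It remains to describe $P_I$ by inequalities of bounded violation. This is the standard determinant estimate, which we prove for completeness. The passage to a full-dimensional polytope is as in [1, Section 1]. We use Hadamard's inequality: the absolute value of a determinant is at most the product of the Euclidean lengths of its columns.

**Lemma 5.** *The set $P_I$ is the solution set of a system of inequalities $f\ge0$ in which each $f$ is integral affine and satisfies $|f|\le n^{n/2}$ on $\{0,1\}^n$.*

**Proof.** Choose an inclusion-minimal set $T$ with $S\subseteq T\subseteq\{0,1\}^n$ whose affine hull is $\mathbb R^n$. For $v\in T\setminus S$, minimality shows that the affine hull $H_v$ of $T\setminus\{v\}$ is a hyperplane missing $v$. A convex combination of the points of $T$ lies in $H_v$ exactly when $v$ has weight zero. Hence, also when $S$ is empty,

$$P_I=\operatorname{conv}(T)\cap\bigcap_{v\in T\setminus S}H_v .$$

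Taking the facet inequalities of $\operatorname{conv}(T)$ and both sides of each $H_v$, we obtain $P_I$ as an intersection of half-spaces. Each is bounded by a hyperplane through affinely independent points $v_1,\dots,v_n\in\{0,1\}^n$. Such a half-space is given by $f\ge0$, where, with a suitable sign,

$$\pm f(x)=\det(v_1-x,\,v_2-v_1,\dots,v_n-v_1)=\det(v_1-x,\,v_2-x,\dots,v_n-x).$$

The first determinant shows that $f$ is integral affine and vanishes exactly on the hyperplane. For $x\in\{0,1\}^n$, each column of the second has length at most $\sqrt n$, so $|f(x)|\le n^{n/2}$. ∎

Lemmas 4 and 5 together give the theorem.

**Theorem 6.** *For every $n\ge1$, every polytope $P\subseteq[0,1]^n$ has Chvátal rank at most*

$$\Bigl(\Bigl\lceil \frac n2\log_2 n\Bigr\rceil+1\Bigr)n\;\le\;\Bigl(\Bigl\lfloor \frac n2\log_2 n\Bigr\rfloor+1\Bigr)n^2 .$$

**Proof.** Put $L=\frac n2\log_2n$ and $k=\lceil L\rceil$, so that $n^{n/2}\le2^k$. By Lemma 4, all inequalities of Lemma 5 hold on $P^{((k+1)n)}$. Hence $P^{((k+1)n)}=P_I$.

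For $n=1$ both displayed bounds equal $1$. For $n\ge2$ we have $k+1\le\lfloor L\rfloor+2\le(\lfloor L\rfloor+1)n$. ∎

## References

[1] Y. Benchetrit, S. Fiorini, T. Huynh, S. Weltge, Characterizing polytopes in the 0/1-cube with bounded Chvátal–Gomory rank, arXiv:1611.06593.

[2] A. Bockmayr, F. Eisenbrand, M. Hartmann, A.S. Schulz, On the Chvátal rank of polytopes in the 0/1 cube, Discrete Appl. Math. 98 (1999) 21–27.

[3] A. Caprara, M. Fischetti, $\{0,\frac12\}$-Chvátal–Gomory cuts, Math. Programming 74 (1996) 221–235.

[4] V. Chvátal, Edmonds polytopes and a hierarchy of combinatorial problems, Discrete Math. 4 (1973) 305–337.

[5] W. Cook, C.R. Coullard, Gy. Turán, On the complexity of cutting-plane proofs, Discrete Appl. Math. 18 (1987) 25–38.

[6] A. Del Pia, A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube, arXiv:2609.32210, 2026.

[7] F. Eisenbrand, S. Fiorini, L. Rohwedder, J. Wei, Polyhedral extended formulations that approximate the Gomory closure for packing problems, arXiv:2607.09222, 2026.

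[8] F. Eisenbrand, A.S. Schulz, Bounds on the Chvátal rank of polytopes in the 0/1-cube, Combinatorica 23 (2003) 245–261.

[9] C. Gentile, P. Ventura, R. Weismantel, Mod-2 cuts generation yields the convex hull of bounded integer feasible sets, SIAM J. Discrete Math. 20 (2006) 913–919.

[10] G.L. Nemhauser, L.A. Wolsey, Integer and Combinatorial Optimization, Wiley, New York, 1988.

[11] T. Rothvoß, L. Sanità, 0/1 polytopes with quadratic Chvátal rank, arXiv:1204.4753.
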